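# The Bias of Prototype Adaptation: An All-or-Nothing Law for Personalized Federated Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Debiased federated training drives a meta model to a stationary point of the loss after adaptation. We ask how good the best meta model is when devices adapt with prototypes, that is, classify by a Bregman divergence $D$ to their local class means. For divergences of Legendre type, with unrestricted embeddings and a learned temperature, we prove an all-or-nothing law.

If $D(u,v)/D(v,u)$ is unbounded, then in every federation with finitely many shared classes, one embedding brings all devices arbitrarily close to their Bayes cross-entropy as the local samples grow. If the ratio is bounded, there are federations of perfectly separable devices on which every embedding has cross-entropy arbitrarily close to chance, at every sample size.

The standard squared Euclidean head is of the second kind. With exact class means, even its accuracy can be arbitrarily close to chance for every embedding. We also give a head without this bias. With $C$ classes and $n$ examples per class, it admits a $(C-1)$-dimensional embedding with excess cross-entropy $O(\log C\,\log(Cn)/n)$ on every device. This is optimal in the worst case up to the second logarithm. Our results concern the optimum of the training objective, not the cost of finding it.

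## 1. Introduction

In personalized federated learning, a server trains a meta model that each device adapts to its own data. Acar et al. (2021) study devices that hold only some of the classes (ACID) and may rename them privately (ALID). Their PFL methods correct the bias that heterogeneous devices introduce into model updates. In most of their comparisons, the best results come from the prototype adaptation of Snell et al. (2017). Each device averages the embeddings of each local class and assigns a query to the nearest average.

Their theory says that training reaches a stationary point of the personalized objective. It leaves open whether any point of that objective gives devices a good classifier. One might expect a flexible embedding to compensate for a simple head. We show that this expectation is false for the usual head, and we determine exactly which Bregman heads satisfy it.

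The obstruction is that prototypes are means of the same embedding that is applied to queries. With exact means $\mu_a,\mu_b$, the average log-odds of class $a$ against class $b$, on data from $a$, is therefore proportional to $D(\mu_a,\mu_b)$. For the Bayes classifier this average is the Kullback–Leibler divergence between the two classes, which can be arbitrarily asymmetric. Correcting the updates cannot remove a bias that belongs to the objective.

**Contributions.**

- We prove that a Bregman head of Legendre type either approaches the Bayes cross-entropy in every federation, or stays near chance in some separable federation. Its asymmetry alone decides which (Theorem 1).
- For the Euclidean head, we exhibit the bias with three classes on three points (Proposition 1). With exact means, we show that no embedding need beat chance accuracy (Theorem 2).
- We give a debiased head whose optimum has nearly minimax excess loss, simultaneously on all devices (Theorem 3).

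**Related Work.** Snell et al. (2017) allow any regular Bregman divergence and choose the squared Euclidean one. Following Banerjee et al. (2005), they interpret the head as an exponential family model of the embedded classes. We ask whether some embedding makes the resulting predictions correct.

Cao et al. (2020) analyze Gaussian embedded classes, and Hou & Sato (2022) bound the risk of a given embedding. Huang et al. (2022) observe that unequal prototype norms bias predictions. Our hard federations amplify this effect until no embedding can undo it. Finn & Levine (2018) prove a universality theorem for gradient-based adaptation. We know of no earlier classification of the prototype heads that can reach the Bayes risk.

Several tools are borrowed. Our asymmetry is the reciprocal of the symmetry coefficient of Bauschke et al. (2017). Bounds like Lemma 2 are familiar in Monge–Ampère theory (Forzani & Maldonado, 2004), and Lemma 3 is a halving argument of the kind used for uniformly convex spaces (Pisier, 1975). Theorem 3 uses the tempered posterior argument of Zhang (2006) and Assouad's method.

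## 2. Method

**Federated Datasets.** A *federation* has class distributions $P_1,\dots,P_C$ on a space $\mathcal X$ and class lists $A_1,\dots,A_m\subseteq[C]$, each of size at least two. We write $\nu=\frac1C\sum_cP_c$ and $p_c=dP_c/d\nu\le C$.

Device $i$ holds $n$ independent support examples from each class in $A_i$, under private names. Its query is a fresh example from a uniformly chosen class in $A_i$. This is the ACID/ALID setting, with arbitrary lists in place of cyclic ones.

**Models.** A head is specified by a generator $\psi$ and its Bregman divergence
$$D(u,v)=\psi(u)-\psi(v)-\langle\nabla\psi(v),u-v\rangle .$$

**Assumption 1.** *(Legendre type) The function $\psi$ is differentiable and strictly convex on an open convex set $\Omega\subseteq\mathbb R^r$. Its slope along a segment tends to $+\infty$ whenever the segment reaches the boundary of $\Omega$.*

A meta model $w=(k,\phi,\tau)$ consists of a width $k$, a measurable embedding $\phi$ from $\mathcal X$ into a compact subset of $\Omega^k$, and a temperature $\tau>0$. We extend $D$ to $\Omega^k$ by summing over the $k$ blocks.

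The prototype $\hat\mu_a$ is the mean of $\phi$ over the support examples of class $a$. For $n=\infty$, it is $\mu_a=E_{P_a}\phi$. The device predicts with the softmax of the scores
$$s_a(x)=-D(\phi(x),\hat\mu_a)/\tau,\qquad a\in A_i. \tag{1}$$
This rule does not depend on the names of the classes.

**Objective.** Let $f_{i,n}(w)$ be the expected cross-entropy of device $i$. The training objective is $F_n(w)=\frac1m\sum_if_{i,n}(w)$.

The Bayes loss $f_i^*$ is the cross-entropy of the scores $\log p_a(x)$, and $F^*=\frac1m\sum_if_i^*$. By Pinsker's inequality, excess cross-entropy $\delta$ implies excess classification error at most $\sqrt{2\delta}$.

## 3. Analysis

Define the asymmetry of a head as
$$\Lambda=\sup_{u\ne v}\frac{D(u,v)}{D(v,u)} .$$

**Theorem 1.** *(All or nothing) Let $\psi$ satisfy Assumption 1.*

*(a) Suppose $\Lambda=\infty$. For every federation and every $\delta>0$, there is a meta model $w$ such that every device satisfies*
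$$\lim_{n\to\infty}f_{i,n}(w)=f_{i,\infty}(w)\le f_i^*+\delta .$$

*(b) Suppose $\Lambda<\infty$. For every $S\ge2$ and $\delta>0$, there is a federation on a finite set in which each device holds $S$ classes with disjoint supports. Thus $F^*=0$. Yet*
$$F_n(w)\ge\log S-\delta\qquad\text{for every meta model }w\text{ and every }n\in\{1,2,\dots,\infty\}.$$

Case (a) includes the generalized KL, Itakura–Saito, exponential and log-sum-exp divergences. Case (b) includes the squared Euclidean distance, the generators $|u|^q$ with $q>1$, and all smooth strongly convex generators with bounded Hessian.

The federation in (b) depends on $\psi$ only through an upper bound on $\Lambda$. It therefore also defeats a learned Mahalanobis metric. Since the bound holds at every $w$, it applies to every architecture and every training algorithm.

**The Euclidean head.** The federation in (b) has many classes. For the Euclidean head, a bias is already present with very few.

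**Proposition 1.** *Let $\psi(u)=u^2/2$. Consider one device that holds all $C$ classes, with bounded ratios $p_a/p_b$. Write $\Gamma_{ab}=\mathrm{KL}(P_a\|P_b)$.*

*(a) If the $P_c$ are linearly independent, then $\inf_wF_\infty(w)=F^*$ if and only if $\Gamma_{ab}=\frac12\|z_a-z_b\|^2$ for some vectors $z_1,\dots,z_C$.*

*(b) If $\Gamma_{12}+\Gamma_{23}+\Gamma_{31}\ne\Gamma_{21}+\Gamma_{32}+\Gamma_{13}$, then $\inf_{n,w}F_n(w)>F^*$. The same holds for inner product scores $\langle\phi(x),\hat\mu_a\rangle$.*

For the three cyclic shifts of $(4,2,1)/7$, the two sums in (b) are $\frac{15}7\log2$ and $\frac{12}7\log 2$.

Training with a loss other than cross-entropy does not rescue the Euclidean head in general.

**Theorem 2.** *For every $\delta>0$, there is a finite federation with two disjointly supported classes per device and the following property. For every embedding into a Euclidean space, the nearest class mean rule, with exact means and random tie breaking, has average accuracy at most $\frac12+\delta$.*

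**A debiased head.** Let the embedding output $C$ logits, and let prototypes be mean logits. Use
$$D(u,v)=\mathrm{KL}\big(\mathrm{softmax}(v)\,\|\,\mathrm{softmax}(u)\big). \tag{2}$$
This is the Bregman divergence of log-sum-exp. Subtracting the last logit gives a single block in $\mathbb R^{C-1}$ that satisfies Assumption 1.

**Theorem 3.** *(a) For any class distributions and any $n_0\ge1$, there is a meta model $w$ with head (2) and dimension $C-1$ such that*
$$f_{i,n}(w)-f_i^*\le\frac{(2\log C+1)\,(3+\log(2Cn_0))}{n_0}$$
*for every class list $A_i$ and every $n\in[n_0,\infty]$.*

*(b) For $C=2^d$ and $n\ge d\ge1$, there is a federation in which every prediction rule shared by the devices has average excess cross-entropy at least $d/(48n)$. The rule sees the locally named support set and the query, and it may know all class distributions.*

For fixed $S$ and $\Lambda$, the federation of Theorem 1(b) has $\log C=\mathrm{poly}(1/\delta)$. On it, head (2) attains loss $\delta$ with $\mathrm{poly}(1/\delta)$ examples per class, while a head with asymmetry $\Lambda$ stays near chance with any number.

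## 4. Conclusion

Prototype adaptation has a bias that debiased updates do not touch. Among Bregman heads of Legendre type, unbounded asymmetry is necessary and sufficient to remove it in every federation. Head (2) removes it at a nearly optimal rate, and it can replace the Euclidean head without changing the PFL update rules.

We do not prove that PFL finds the embeddings of Theorems 1(a) and 3(a). The lower bounds are worst-case statements and do not measure the bias on image benchmarks. Cosine heads are outside our classification.

## A. Proof

### A.1. Assumptions & Notations

Assumption 1 is in force throughout. The divergence $D$ is convex in its first argument. Expanding its definition gives
$$D(u,z)=D(u,v)+D(v,z)+\langle\nabla\psi(v)-\nabla\psi(z),u-v\rangle. \tag{3}$$
For a random vector $Z$ with mean $\bar z$ and a fixed $v$, it follows that
$$E\,D(Z,v)=E\,D(Z,\bar z)+D(\bar z,v). \tag{4}$$

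The cross-entropy of a score vector is $\log\sum_be^{s_b}-s_a$. It is convex in $s$ and invariant under a common shift. It changes by at most $t$ when each score is increased by an amount in $[0,t]$. We write $H$ for entropy.

### A.2. Unbounded Asymmetry Analysis

Theorem 1(a) rests on the following lemma.

**Lemma 1.** *(Logarithmic scores) Suppose $\Lambda=\infty$. Fix a partition $\mathcal X_1,\dots,\mathcal X_J$ of $\mathcal X$ and $\epsilon>0$. Let $v_{aj}$ be the fraction of the support of class $a$ in $\mathcal X_j$, with $v_{aj}=P_a(\mathcal X_j)$ when $n=\infty$.*

*There are a meta model and a nondecreasing function $I$ on $[0,1]$ with $|I(v)-\log v|\le2\epsilon/v$ for $v>0$, such that for $x\in\mathcal X_j$, the score $s_a(x)$ is within $(2J+1)\epsilon$ of $I(v_{aj})$, up to a term independent of $a$. The scores are continuous in the $v_{aj}$.*

We have $f_i^*=\int H_i(p(x))\,d\nu$, where
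$$H_i(p)=-\frac1{|A_i|}\sum_{a\in A_i}p_a\log\frac{p_a}{\sum_{b\in A_i}p_b}$$
is uniformly continuous on $[0,C]^C$. Partition $\mathcal X$ according to a fine grid on the vector $p(x)$. If only the cell of $x$ is observed, the Bayes loss is the same integral with $p$ replaced by its cell average. For a fine enough grid, this is at most $f_i^*+\delta/2$ for every $i$.

Apply Lemma 1 with $n=\infty$ and let $\epsilon\to0$. Then $I(v)\to\log v$ for $v>0$, and $I(0)\to-\infty$ by monotonicity. The true class of a query almost surely gives positive probability to its cell. Hence $f_{i,\infty}$ converges to the Bayes loss given the cell.

Fix $\epsilon$ so that $f_{i,\infty}\le f_i^*+\delta$ for all $i$. The loss is now a bounded continuous function of the $v_{aj}$, so the law of large numbers gives $f_{i,n}\to f_{i,\infty}$. This proves Theorem 1(a). □

**Proof of Lemma 1.** Since $\Lambda=\infty$, we can choose $z_0\ne z_1$ with
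$$D(z_0,z_1)\le\epsilon\beta,\qquad\beta=D(z_0,z_1)+D(z_1,z_0).$$
Put $z_t=z_0+t(z_1-z_0)$, $g(t)=D(z_t,z_0)/\beta$ and $W=g'$. Then $W$ is continuous and increasing, with
$$W(0)=0,\qquad W(1)=1,\qquad\int_0^1(1-W)=D(z_0,z_1)/\beta\le\epsilon .$$
Choose $\lambda_0\in(0,1)$ with $W(\lambda_0)\le\epsilon$.

For a cell $j$ and a scale $\lambda\in[\lambda_0,1]$, consider the block that equals $z_\lambda$ on $\mathcal X_j$ and $z_0$ elsewhere. Its prototype is $z_{\lambda v}$, where $v=v_{aj}$. Up to a function of $x$ alone, its contribution to $-D/\beta$ is
$$\lambda\,\mathbf 1[x\in\mathcal X_j]\,W(\lambda v)-\big[\lambda vW(\lambda v)-g(\lambda v)\big].$$

Integrate against $\lambda^{-2}d\lambda$ over $[\lambda_0,1]$ and sum over cells. For $x\in\mathcal X_j$, the result is $I_1(v_{aj})-\sum_lI_2(v_{al})$, where
$$I_1(v)=\int_{\lambda_0}^1W(\lambda v)\frac{d\lambda}\lambda,\qquad I_2(v)=g(v)-\frac{g(\lambda_0v)}{\lambda_0}.$$
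Here we use that the square bracket divided by $\lambda^2$ is the derivative of $g(\lambda v)/\lambda$ in $\lambda$.

We have $g(v)\in[v-\epsilon,v]$ and $0\le g(\lambda_0v)/\lambda_0\le W(\lambda_0)\le\epsilon$. Thus $\sum_lI_2(v_{al})$ is within $2J\epsilon$ of the constant $1$. The function $I=I_1-I_1(1)$ is nondecreasing, and for $v>0$,
$$I(v)-\log v=\int_v^1\frac{1-W(y)}y\,dy+\int_{\lambda_0v}^{\lambda_0}\frac{W(y)}y\,dy\in\Big[0,\frac{2\epsilon}v\Big].$$

The integrands are continuous on $[\lambda_0,1]\times[0,1]$. A Riemann sum with positive rational weights therefore approximates the total score uniformly within $\epsilon$. We realize these weights by repeating blocks and choosing a common temperature. □

### A.3. Bounded Asymmetry Analysis

We state two lemmas, derive Theorem 1(b), and then prove them. The sum of $D/\tau$ over blocks is itself a Bregman divergence with asymmetry at most $\Lambda$. In this subsection, $D$ denotes that sum. No constant depends on the meta model.

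**Lemma 2.** *(Scaling and triangle bounds) If $\Lambda<\infty$, the domain is the whole space. For $t\ge1$ and $\theta\in(0,1]$,*
$$D(v+tz,v)\le t^{1+\Lambda}D(v+z,v), \tag{5}$$
$$D(u,z)\le(1+\theta)D(v,z)+K_\theta D(u,v), \tag{6}$$
*where $K_\theta=1+\theta\Lambda(1+1/\theta)^{1+\Lambda}$.*

**Lemma 3.** *(Averaging bound) Let $Z_1,Z_2,\dots$ be i.i.d. with finite support and mean $\bar z$. Then*
$$E\,D\Big(\frac1l\sum_{j\le l}Z_j,\ \bar z\Big)\le\eta_l\,E\,D(Z_1,\bar z),\qquad\eta_l=\Big(1-\frac1{\Lambda2^{1+\Lambda}}\Big)^{\lfloor\log_2l\rfloor}.$$

**The federation.** Fix $\epsilon\in(0,\frac12)$ and $\theta\in(0,\frac1{2S})$. Let $n_1$ be a large integer, chosen below. Set $N=\lceil n_1/\epsilon\rceil$ and $\mathcal X=[SN+1]$.

There is one device for every ordered partition of $\mathcal X$ into sets $B_1,\dots,B_S$ of size $N$ and one point $y$. Its classes are
$$(1-\epsilon)\,\mathrm{Unif}(B_1)+\epsilon\delta_y,\qquad\mathrm{Unif}(B_2),\quad\dots,\quad\mathrm{Unif}(B_S).$$
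Their supports are disjoint. Below, expectations include a uniformly chosen device.

**Small samples.** Suppose $n<n_1$. Condition on $y$ and on the labeled support examples. The unseen points of $\mathcal X\setminus\{y\}$ are exchangeable.

A uniform query from $B_a$ is unseen with probability at least $1-n/N\ge1-\epsilon$. It is then uniform on those unseen points, whichever $a$ it came from. At any point, the cross-entropy averaged over the $S$ labels is at least $\log S$. Hence
$$F_n\ge(1-\epsilon)^2\log S. \tag{7}$$

**Large samples.** Suppose $n_1\le n\le\infty$, and put $\eta=\eta_{n_1}$. Let $\bar\mu$ and $U_a$ be the means of $\phi$ on $\mathcal X$ and on $B_a$. Put $Y=\phi(y)$ and $\Sigma=E\,D(Y,\bar\mu)$. We claim that
$$E\,D(U_a,\bar\mu)\le\eta\Sigma\quad\text{for all }a,\qquad E\,D(\hat\mu_b,U_b)\le\eta\Sigma\quad\text{for }b\ge2. \tag{8}$$

For the first bound, we use the comparison of Hoeffding (1963). Draw $N$ independent uniform points of $\mathcal X$, and let $B$ be a uniformly chosen $N$-set containing them. Then $B$ is uniform, and given $B$, each draw is uniform on $B$. Jensen's inequality and Lemma 3 give the bound.

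For the second, apply Lemma 3 within $B_b$. By Eq. 4, the average of $D(\phi(x),U_b)$ over $B_b$ is at most that of $D(\phi(x),\bar\mu)$. The latter has expectation $\Sigma$.

Define $G_{ab}=E\,D(U_a,\hat\mu_b)\ge0$. Combine Inq. 8 with Inq. 6 at $\theta=1$ and the asymmetry bound. For a constant $K'$ depending only on $\Lambda$, we get
$$E\,D(U_a,U_b)\le K'\eta\Sigma\quad\text{for all }a,b,\qquad G_{ab}\le K'\eta\Sigma\quad\text{for }b\ge2. \tag{9}$$

In contrast, $R=G_{11}$ is bounded below. Since $\mu_1=U_1+\epsilon(Y-U_1)$,
$$R\ge\frac1\Lambda E\,D(\hat\mu_1,U_1)\ge\frac1\Lambda E\,D(\mu_1,U_1)\ge\frac{\epsilon^{1+\Lambda}}\Lambda E\,D(Y,U_1),$$
where we use asymmetry, Jensen's inequality and Inq. 5. Also, Inq. 6 and 8 give $\Sigma\le2\eta\Sigma+K_1E\,D(Y,U_1)$. For $\eta\le\frac14$, it follows that
$$R\ge\frac{\epsilon^{1+\Lambda}}{2K_1\Lambda}\,\Sigma .$$

Choose $n_1$ so that $\eta\le\frac14$ and $K_\theta K'\eta\le\theta\epsilon^{1+\Lambda}/(2K_1\Lambda)$. Then Inq. 9, and Inq. 6 applied to $(U_a,U_1,\hat\mu_1)$, give
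$$G_{ab}\le\theta R\quad\text{for }b\ge2,\qquad G_{a1}\le(1+2\theta)R. \tag{10}$$

Consider a query uniform on $B_a$. By Eq. 4, its expected score vector is $(-G_{ab})_b$ up to a common shift. By convexity and Inq. 10, its expected loss is at least
$$\log\sum_be^{-G_{ab}}+G_{aa}\ \ge\ \log(S-1+e^{-R})-2\theta R+R\,\mathbf 1[a=1].$$
Each class gives weight at least $1-\epsilon$ to these queries, and losses are nonnegative. Therefore
$$F_n\ge(1-\epsilon)\Big[\log(S-1+e^{-R})+\Big(\frac1S-2\theta\Big)R\Big]\ge(1-\epsilon)H(q). \tag{11}$$
Here $q$ has first entry $\frac1S-2\theta$ and equal remaining entries, and we use $\log\sum_be^{s_b}\ge H(q)+\langle q,s\rangle$.

For small $\epsilon$ and $\theta$, both Inq. 7 and Inq. 11 are at least $\log S-\delta$. This proves Theorem 1(b).

For fixed $S$ and $\Lambda$, we can take $\epsilon,\theta$ proportional to $\delta$. Since $\eta_l$ decays polynomially, $N=\mathrm{poly}(1/\delta)$. There are at most $(|\mathcal X|+1)2^{|\mathcal X|}$ classes, so $\log C=\mathrm{poly}(1/\delta)$. □

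**Proof of Lemma 2.** Put $g(t)=D(v+tz,v)$. Then
$$tg'(t)=g(t)+D(v,v+tz)\le(1+\Lambda)g(t).$$
Integrating gives Inq. 5 inside the domain. It also shows that $g'$ stays bounded as a segment approaches a boundary point. By Assumption 1, there is no such point.

For Inq. 6, set $u'=v+(v-u)/\theta$. Eq. 3 and $D(u',z)\ge0$ give
$$\langle\nabla\psi(v)-\nabla\psi(z),u-v\rangle\le\theta\big[D(u',v)+D(v,z)\big].$$
Moreover,
$$D(u',v)\le D(u',u)\le(1+1/\theta)^{1+\Lambda}D(v,u)\le\Lambda(1+1/\theta)^{1+\Lambda}D(u,v),$$
where we use Eq. 3 with monotonicity of $\nabla\psi$, then Inq. 5, then asymmetry. Substituting into Eq. 3 gives the statement. □

**Proof of Lemma 3.** Let $M=(Z_1+Z_2)/2$. Apply Eq. 4 to the uniform distribution on the two points, and take expectations:
$$E\,D(M,\bar z)=E\,D(Z_1,\bar z)-E\,D(Z_2,M).$$
Eq. 4, Inq. 5 and asymmetry give
$$E\,D(Z_1,\bar z)\le E\,D(Z_1,Z_2)\le2^{1+\Lambda}E\,D(M,Z_2)\le\Lambda2^{1+\Lambda}E\,D(Z_2,M).$$
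This proves the case $l=2$, and iteration covers powers of two. For general $l$, write the mean as the average of the means of all subsets of size $2^{\lfloor\log_2l\rfloor}$, and use convexity. □

### A.4. Euclidean Analysis

We absorb the temperature into $\phi$ and write $E_a$ for expectation under $P_a$.

**Lemma 4.** *(Mean log-odds) In the setting of Proposition 1, suppose the loss of a sequence of score functions tends to $F^*$. Then $E_a[s_a-s_b]\to\Gamma_{ab}$ for all $a,b$.*

**Proof of Proposition 1.** With exact prototypes, Eq. 4 gives $E_a[s_a-s_b]=\frac12\|\mu_a-\mu_b\|^2$. Such matrices form a closed cone, so Lemma 4 proves necessity in (a).

For sufficiency, linear independence provides bounded functions $h_b$ with $E_ah_b=\mathbf 1[a=b]$. For $\eta>0$, put
$$s_b=\log p_b+\eta h_b,\qquad z_a'=(z_a,\sqrt\eta\,e_a).$$
The $z_a'$ are affinely independent, and $E_a[s_a-s_b]=\frac12\|z_a'-z_b'\|^2$. Define $\phi(x)$ as the unique point in their affine hull that solves
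$$\tfrac12\|\phi(x)-z_1'\|^2-\tfrac12\|\phi(x)-z_b'\|^2=s_b(x)-s_1(x),\qquad b=2,\dots,C.$$
These equations are affine in $\phi(x)$, so $\phi$ is bounded. Averaging them under $P_a$ shows that $E_a\phi$ and $z_a'$ solve the same system. Hence $\mu_a=z_a'$, and the model has scores $s$ up to a common shift. Letting $\eta\to0$ proves (a).

For (b), averaging the scores over the support sample does not increase the loss, by convexity. For both heads, the averaged scores equal $\langle\phi(x),\mu_a\rangle-c_a$ up to a common shift, for some constants $c_a$. Any such scores give the same sum of $E_a[s_a-s_b]$ around the cycle $1,2,3$ in both directions. Lemma 4 therefore excludes a sequence whose loss tends to $F^*$. □

**Proof of Lemma 4.** Put $\pi=p/C$, which is bounded away from zero. Put $e=s-\log p$ and $\omega=\max_ae_a-\min_ae_a$. The excess loss is
$$\int\Big[\log\sum_a\pi_a\exp(e_a)-\sum_a\pi_ae_a\Big]d\nu .$$
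The integrand is convex in $e$, invariant under shifts, and zero only when $\omega=0$. By compactness at $\omega=t$ and convexity along rays, it is at least $c_t\omega$ whenever $\omega\ge t$, for some $c_t>0$.

Thus $\int\omega\,d\nu\le t+\text{excess}/c_t$ for every $t>0$, and so $\int\omega\,d\nu\to0$. Finally, $|E_a[s_a-s_b]-\Gamma_{ab}|\le C\int\omega\,d\nu$. □

**Proof of Theorem 2.** Fix an integer $L\ge2$. Set $h=L^{-3}$, $N=129L^6$ and $\mathcal X=[2N+L]$. There is one device for each choice of

- a partition of $\mathcal X$ into $N$-sets $B,B'$ and points $y_1,\dots,y_L$, and
- masses $\epsilon_1,\dots,\epsilon_L\in\{h,2h,\dots,Lh\}$.

Its classes are $(1-\sum_l\epsilon_l)\,\mathrm{Unif}(B)+\sum_l\epsilon_l\delta_{y_l}$ and $\mathrm{Unif}(B')$. Note that $\sum_l\epsilon_l\le1/L$.

Draw a uniform device and uniform points $x\in B$, $x'\in B'$. Let $\pi,\pi'$ be the probabilities of predicting the first class at $x$ and at $x'$. The accuracy is at most $\frac12+\frac12(\pi-\pi'+1/L)$.

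Exchanging $x$ and $x'$ between the two sets preserves the law of the device and makes $x$ a uniform point of the second set. So $\pi-\pi'$ is at most the probability that this exchange alters the prediction at $x$. We use the same tie-breaking coin before and after the exchange.

Let $U,U'$ be the means of $\phi$ on $B,B'$. The prototypes are $U'$ and
$$V=U+\sum_l\epsilon_l(\phi(y_l)-U).$$
The exchange moves each prototype by at most $\Delta/N$, where $\Delta=\|\phi(x)-\phi(x')\|$. It can alter the prediction only if $\Delta>0$ and
$$\big|\,\|\phi(x)-V\|-\|\phi(x)-U'\|\,\big|\le2\Delta/N. \tag{12}$$

Let $U_0$ be the mean of $\phi$ on $B\setminus\{x\}$. Given $B\setminus\{x\}$ and $B'\setminus\{x'\}$, the points $x,x',y_1,\dots,y_L$ are exchangeable. Let $R$ be the largest distance of their embeddings from $U_0$. Except with probability $2/L$, it is attained at some $y_l$. In that case,
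$$\Delta\le2R,\qquad\|\phi(x)-V\|\le2R,\qquad\|\phi(y_l)-U\|\ge R/2 .$$

We may assume $R>0$. Fix everything except $\epsilon_l$. Then $\|\phi(x)-V\|^2$ is a quadratic in $\epsilon_l$ with leading coefficient at least $R^2/4$. Inq. 12 confines its value to an interval of length $32R^2/N$.

If three grid values satisfied Inq. 12, their second divided difference would bound the leading coefficient by $32R^2/(Nh^2)<R^2/4$. So Inq. 12 holds for at most two of the $L$ values. We obtain $\pi-\pi'\le4/L$, and the accuracy is at most $\frac12+\frac5{2L}$. □

### A.5. Debiased Head Analysis

Set $M=n_0/2$, $\gamma=1/(2n_0)$ and $\tilde p_c=(1-\gamma)p_c+\gamma$. Let $\tilde P_c$ have density $\tilde p_c$ with respect to $\nu$. Take
$$\phi_c(x)=M\log\tilde p_c(x),\qquad\tau=M,$$
and write $\omega_a=\mathrm{softmax}(\hat\mu_a)$.

**Lemma 5.** *(Class identification) For every class $a$ and every $n\ge n_0$,*
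$$E\sum_c\omega_{ac}\,\mathrm{KL}(P_a\|\tilde P_c)\le\big(2+\log(2Cn_0)\big)\frac{2\log C+1}{n_0}.$$

**Proof of Theorem 3(a).** Up to a common shift, the scores are
$$s_a(x)=\sum_c\omega_{ac}\log\tilde p_c(x)+H(\omega_a)/M .$$
The entropy terms change the loss by at most $(\log C)/M=2(\log C)/n_0$.

By convexity, the remaining loss is at most the expected loss of the scores $\log\tilde p_{c_a}$, where each $c_a$ is drawn from $\omega_a$. On a list $A$ of size $S$, these scores have excess loss
$$\frac1S\sum_{a\in A}\mathrm{KL}(P_a\|\tilde P_{c_a})-\mathrm{KL}\Big(\frac1S\sum_{a\in A}P_a\ \Big\|\ \frac1S\sum_{a\in A}\tilde P_{c_a}\Big).$$
Dropping the last term and applying Lemma 5 gives the statement. □

**Proof of Lemma 5.** Put $Z_c=\log(\tilde p_a/\tilde p_c)$, and let $\hat Z_c$ be its mean on the support of class $a$. Then $\omega_{ac}\propto e^{-M\hat Z_c}$ and $\hat Z_a=0$.

Define $d_c=-\log E_ae^{-Z_c/2}$. Since $M/n\le\frac12$, independence and Jensen's inequality give $Ee^{-M\hat Z_c}\le e^{-2Md_c}$. This also holds for $n=\infty$. Therefore
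$$\log C\ge E\log\sum_ce^{2Md_c-M\hat Z_c}\ge E\log\sum_c\omega_{ac}e^{2Md_c}\ge2M\,E\sum_c\omega_{ac}d_c,$$
where the middle step uses $\sum_ce^{-M\hat Z_c}\ge1$.

Let $h_c^2=\int(\sqrt{p_a}-\sqrt{\tilde p_c})^2d\nu$. From $\tilde p_a\ge(1-\gamma)p_a$, we get
$$d_c\ge\tfrac12\log(1-\gamma)-\log\int\sqrt{p_a\tilde p_c}\,d\nu\ge\tfrac12h_c^2-\gamma .$$
Thus $E\sum_c\omega_{ac}h_c^2\le(2\log C+1)/n_0$.

If two densities satisfy $p/q\le V$, then $\mathrm{KL}(p\|q)\le(2+\log V)\int(\sqrt p-\sqrt q)^2$ (Yang & Barron, 1998). Here $p_a/\tilde p_c\le C/\gamma=2Cn_0$, which finishes the proof. □

**Proof of Theorem 3(b).** Let $\mathcal X=[d]\times\{\pm1\}$ and $\gamma^2=d/(12n)$. For $\sigma\in\{\pm1\}^d$, define
$$P_\sigma(j,t)=\frac{1+\gamma t\sigma_j}{2d}.$$
Device $\sigma$ holds $P_\sigma$ and $P_{-\sigma}$, named in that order. Its query is uniform on $\mathcal X$. The posterior of the first name at $(j,t)$ is $(1+\gamma t\sigma_j)/2$.

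Fix a query $(j,t)$, and pair the devices that differ only in $\sigma_j$. Their support samples have KL divergence
$$\frac{2n\gamma}d\log\frac{1+\gamma}{1-\gamma}\le\frac{6n\gamma^2}d=\frac12,$$
and hence total variation distance at most $\frac12$.

Their posteriors differ by $\gamma$. By Pinsker's inequality, the average of their two excess losses at any common prediction is at least $\gamma^2/2$. Integrating over the common part of the two support laws gives average excess at least $\gamma^2/4=d/(48n)$. □
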